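# Exact Simulation of Any Reinforcement Learning Algorithm with Low Switching and Communication Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

When deploying a policy or contacting a server is expensive, a reinforcement learning (RL) algorithm should rarely change its policy. Such algorithms have been designed and analyzed one at a time. We give one reduction that covers every algorithm for episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and random initial states.

Over $K$ episodes, the reduction makes $\tilde O(SAH/\eta^2)$ policy switches, or uses that many communication rounds in federated RL. For a single agent, it multiplies the expected regret on every MDP by at most $1+\eta$, with no additive term. With high probability it reproduces a run of the given algorithm exactly, so sample complexity and safety guarantees also transfer.

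We prove two nearly matching lower bounds. First, $\Omega(SAH\log K)$ switches are necessary, even with randomized policies and any constant factor in regret. Second, the memory needed is $\tilde\Theta(S^2AH)$ bits. Below this threshold, a black-box reduction must lose a factor $\tilde\Omega(SAH)$ in regret or switch polynomially often in $K$, even if the given algorithm is model-free.

## 1 Introduction

An RL agent learns to control an MDP by interacting with it. Most algorithms revise their policy after every episode. In applications, each revision may need a costly deployment, and in federated RL (FRL) it needs a round of communication.

A long line of work removes this cost from particular algorithms. Bai et al. [3] did so for the Q-learning of [2], and UCB-Advantage [4] added near-optimal regret. Federated versions of these methods and of UCBVI appear in [6, 7, 8]. Zhang, Zheng and Xue [1] then treated Q-EarlySettled-Advantage [5]. With $T=KH$ steps, they obtain regret $\tilde O(\sqrt{H^2SAT})$ after a burn-in of $\tilde O(SAH^{10})$ steps, using $O(H^3SA\log T)$ switches and memory linear in $S$.

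Each of these papers asks whether one more guarantee is compatible with low switching cost, and answers with a new analysis. This suggests a general question:

*Can every statistical guarantee, of every algorithm and on every MDP, be kept while switching only logarithmically often?*

Much of the effort in [1] goes into remaining model-free. This suggests a second question:

*Can such a conversion also keep the memory linear in $S$?*

For bandits, one can store rewards in queues and simulate the algorithm on them [13, 15]. When a queue is empty, the learner pulls that arm. An MDP learner cannot choose which state to sample. A simulated episode may reach a rare state and request an action never tried there, and returning to that state may take longer than the whole run. Moreover, the number of stored samples at one state reveals the values of stored samples at others. A simulation that reacts to its inventory can therefore be biased.

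**Summary of Our Contributions.** The first answer is yes. For black-box conversions, the second is no.

(i) **Exact Simulation.** Our reduction, Stack-LowCost, loses only a factor $1+\eta$ in expected regret, and in every other nonnegative cost of the deployed policies (Theorem 4.1). It needs no gap or reachability assumption and does not need to know $K$.

(ii) **Federated RL.** Any single-agent algorithm yields an FRL algorithm with $\tilde O(SAH)$ rounds, in which no agent waits for the others to collect data (Theorem 4.3).

(iii) **Optimal Switching Cost.** For constant $\eta$, the number of switches is optimal up to a factor $\log(SAH\log K)$ (Theorem 4.4).

(iv) **A Memory Threshold.** For black-box conversion with a constant regret factor and logarithmic switching, $\tilde\Theta(S^2AH)$ bits are necessary and sufficient (Theorem 4.5).

(v) **Technical Novelty.** We exchange simulated episodes for real ones by a last-in, first-out rule that preserves the law of the stored data exactly and discards no sample (Lemma C.1).

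**Table 1.** Comparison of low-switching methods.

| Method | Regret | Switching cost | Model-free |
|---|---|---|---|
| Q-EarlySettled-LowCost [1] | minimax up to logarithms, after burn-in | $O(H^3SA\log T)$ | yes |
| APEVE [9] | $\tilde O(\sqrt{H^4S^2AT})$, after burn-in | $O(HSA\log\log T)$ | no |
| Multi-batch RL [10] | minimax up to logarithms, after burn-in | $O(H+\log\log K)$ | no |
| Stack-LowCost (**this work**) | $1+\eta$ times any algorithm's, on every MDP | $\tilde O(SAH/\eta^2)$ | no (see Theorem 4.5) |

## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** An episode starts from $s_1\sim\mu$. At step $h\in[H]$, taking action $a$ in state $s$ produces a reward in $[0,1]$ and a next state, drawn from an unknown law $P_{(s,a,h)}$. Initial states are thus i.i.d., as in the gap-dependent switching results of [1]. The worst-case results of [1] also allow adversarial initial states, which we do not treat.

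**Sites.** We call each triple $x=(s,a,h)$ a *site*, and a draw from $P_x$ an *outcome*. We add a root site whose outcome is $s_1$, for a total of $n=SAH+1$ sites. An episode $\xi$ visits the root, and it visits each site at most once. We write $x\in\xi$ if it visits $x$.

**Policies and Algorithms.** A policy may be randomized and may depend on the history of the current episode. Let $P^\pi$ be the law of an episode under $\pi$. An algorithm chooses the policy $\pi^k$ of episode $k$ from its random seed and the earlier episodes. An algorithm designed for a fixed number of episodes is extended arbitrarily beyond it.

**Cost and Regret.** For a function $f\ge0$ on policies, which may depend on the MDP, let $\mathrm{Cost}_f(K)=\sum_{k\le K}f(\pi^k)$. The regret $\mathrm{Regret}(K)$ is the case
$$f(\pi)=\mathbb E_{s\sim\mu}\big[V_1^\star(s)-V_1^\pi(s)\big]=\sum_x P^\pi(x\in\xi)\,\Delta(x). \tag{1}$$
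Here $V$ and $Q$ are the usual value functions, $\Delta(s,a,h)=V_h^\star(s)-Q_h^\star(s,a)$, and $\Delta=0$ at the root. The identity follows by telescoping the Bellman equation.

**Switching Cost.** We set $N_{\rm switch}=\sum_{k<K}\mathbb I[\pi^{k+1}\ne\pi^k]$.

### 2.2 The Federated Framework

A server coordinates $M$ agents that act in independent copies of one MDP. Their speeds may differ, but the timing of episodes is independent of their contents. As in [1], any agent may end the current round by a signal that the server relays at once. In this setting $K$ counts the episodes of all agents, and regret is summed over them.

## 3 Algorithm Design

### 3.1 Algorithm Details

The inputs are a base algorithm $\mathsf{Alg}$ and parameters $\eta\in(0,1]$ and $\delta\in(0,1/2]$. For integers $\ell,N\ge0$, define
$$\epsilon=\frac{\eta}{20},\qquad \iota_\ell=\log\frac{20n(\ell+1)^2}{\delta},\qquad q_\ell=\min\Big\{1,\frac{8\iota_\ell}{\epsilon^2\,2^\ell}\Big\},\qquad \ell(N)=\lceil\log_2\max\{N,1\}\rceil .$$
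The sequence $q_\ell$ is nonincreasing, because $\iota_{\ell+1}\le2\iota_\ell$.

**Weights.** In iteration $j$, $\mathsf{Alg}$ proposes a policy $\pi_j$ and is handed an episode $\xi_j$. Let $N_j(x)$ be the number of $i<j$ with $x\in\xi_i$. Define
$$p_j(x)=q_{\ell(N_j(x))},\qquad w_j(\xi)=\max_{x\in\xi}p_j(x).$$

**Stacks.** Each site has a stack of outcomes. To *push* an episode is to place each of its outcomes on top of the stack of the corresponding site.

**Algorithm 1 (Stack-LowCost).** Start a fresh copy of $\mathsf{Alg}$, with empty stacks and zero counts. For $j=1,2,\dots$:

1. Obtain $\pi_j$ from $\mathsf{Alg}$.
2. **Dry run.** Simulate $\pi_j$ from the root, without removing anything from the stacks. On arriving at a site $x$:
   - If $p_j(x)=1$, stop and *flag* the iteration.
   - Otherwise, if the stack of $x$ is empty, declare a *shortage* and restart Algorithm 1.
   - Otherwise, use the top entry as the outcome.

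   If the dry run completes an episode $\xi$, flag the iteration with probability $w_j(\xi)$.
3. **If not flagged,** pop the outcomes of $\xi$ and hand $\xi_j=\xi$ to $\mathsf{Alg}$.
4. **If flagged,** deploy $\pi_j$ for one *round*. Play a real episode $\zeta$. With probability $w_j(\zeta)/(1+\eta)$, hand $\xi_j=\zeta$ to $\mathsf{Alg}$ and end the round. Otherwise push $\zeta$ and repeat.

Apart from running $\mathsf{Alg}$ and its policies, this takes $O(H)$ amortized operations per real episode.

**Federated Version.** In FedStack-LowCost, the server performs steps 1–3. For step 4 it broadcasts $\pi_j$ and $p_j$, and all agents play $\pi_j$ and toss the stopping coins. Episodes are ordered by completion time, with ties broken by agent index. The first successful coin ends the round. The at most $M-1$ later episodes that have already begun are discarded.

**Low-Memory Version.** Hist-LowCost is for deterministic rewards. The outcomes stored at a site are numbered in order of arrival and cut into chunks $(t_i,t_{i+1}]$, where $t_0=0$ and $t_{i+1}=t_i+\max\{1,\lfloor\epsilon t_i\rfloor\}$. Only the histogram of each chunk is kept. Algorithm 1 changes in two ways.

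- A dry run samples without replacement from the oldest chunk not yet used up. It deletes what it reads, whether or not the iteration is flagged. A shortage occurs if that chunk has not fully arrived.
- A flagged iteration runs two rounds of $\pi_j$, with the same stopping rule as before. The last episode of the first round is handed to $\mathsf{Alg}$, and the rest of that round is discarded. The whole second round is stored.

### 3.2 Intuition behind the Algorithm Design

**One Rule Starts and Stops a Round.** Let $\bar w_j=\mathbb E_{\xi\sim P^{\pi_j}}w_j(\xi)$. A round starts with probability $\bar w_j$ and has mean length $(1+\eta)/\bar w_j$. The unknown quantity $\bar w_j$ cancels, so each proposed policy is played $1+\eta$ times in expectation.

**Rare Sites Are Served by Real Episodes.** An episode through a site with a small count has weight one. It can reach $\mathsf{Alg}$ only as the last episode of a round, at a time when the real agent is following the policy that $\mathsf{Alg}$ requested.

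**Two Biases Cancel.** After a flag, the tops of the stacks favor episodes of large weight. The episodes pushed during the round favor small weight. Placing the second kind on top of the first restores the i.i.d. law exactly.

## 4 Theoretical Guarantees

A superscript $\mathsf{Alg}$ refers to running the base algorithm directly on the MDP. Put
$$\kappa=\frac{1+\eta}{1-\delta},\qquad \iota=\iota_{\ell(K)},\qquad W_K=\frac{1600\,n\,\iota\,(\ell(K)+1)}{\eta^2}.$$
For $K\ge3$, we have $W_K=O\big(\eta^{-2}SAH\log K\cdot\log(SAH\log K/\delta)\big)$.

### 4.1 Guarantees of Stack-LowCost

**Theorem 4.1.** *For every base algorithm, every MDP and every $K$, Stack-LowCost satisfies the following.*

*(a) For every $f\ge0$,*
$$\mathbb E\,\mathrm{Cost}_f(K)\le\kappa\,\mathbb E\,\mathrm{Cost}^{\mathsf{Alg}}_f(K).$$

*(b) The expected number of rounds begun in $K$ episodes, and hence $\mathbb E N_{\rm switch}$, is at most $2W_K$.*

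*(c) It can be coupled with a direct run of $\mathsf{Alg}$ so that, with probability at least $1-\delta$, it never restarts and $(\pi_j,\xi_j)_{j\ge1}$ equals that run. If $\mathsf{Alg}$ halts at a stopping time $\tau$, the expected number of real episodes until a simulated copy halts is at most $\kappa\,\mathbb E\tau$.*

*(d) Under this coupling, with probability at least $1-2\delta$, we have $N_{\rm switch}\le3W_K$ and*
$$\mathrm{Regret}(K)\le(1+2\eta)\,\mathrm{Regret}^{\mathsf{Alg}}(K)+\frac{560\,\iota}{\eta}\sum_x\Delta(x).$$

Part (a) covers regret, constraint violation and the number of poor policies played, all at once. Part (c) transfers PAC guarantees. Only policies proposed by $\mathsf{Alg}$ are deployed, so deterministic Markov policies remain so.

The proofs of (a)–(c) use only that an episode samples distinct sites, chosen by a known rule from the outcomes so far. They therefore also apply, with $n$ the number of sites, to constrained MDPs, centrally controlled Markov games, and factored MDPs with known structure and observed factors.

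**Corollary 4.2.** *For $K\ge3$, each of the following is attainable with $O\big(\eta^{-2}SAH\log K\cdot\log(2SAH\log K/\eta)\big)$ expected switches. In (b) and (c), take $\eta=1$.*

*(a) Expected regret within a factor $1+\eta$ of the minimax value of any class of MDPs, or of the Bayes value of any prior, whenever that value is positive.*

*(b) For known deterministic rewards, expected regret $O\big(\sqrt{H^3SAK}+H^3S^2A\log^2K\big)$.*

*(c) For deterministic rewards, expected regret*
$$O\Big(\sum_{x:\Delta(x)>0}\frac{H^5\log(SAT)}{\Delta(x)}+\frac{H^5|Z_{\rm opt}|\log(SAT)}{\Delta_{\min}}+SAH^3\Big),$$
*where $Z_{\rm opt}$ is the set of triples with zero gap and $\Delta_{\min}$ is the least positive gap.*

For (a), apply Theorem 4.1 with both parameters equal to $\eta/4$ to a nearly optimal algorithm. The bounds in (b) and (c) are proved for fully adaptive algorithms in [11] and [12], and Theorem 4.1 transfers them. In particular, the leading term in (b) has no logarithm, unlike those in [1, 4, 10].

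### 4.2 Guarantees of FedStack-LowCost

**Theorem 4.3.** *For every base algorithm and MDP, FedStack-LowCost uses at most $2W_K$ rounds in expectation, and*
$$\mathbb E\,\mathrm{Regret}(K)\le\kappa\,\mathbb E\,\mathrm{Regret}^{\mathsf{Alg}}(K)+2(M-1)HW_K .$$
*If rewards are deterministic and $\mathsf{Alg}$ uses deterministic Markov policies, then $O(MS^2H)$ scalars per round suffice.*

For constant $\eta$ and $\delta$, this gives $\tilde O(SAH)$ rounds and an additive term $\tilde O(MH^2SA)$. The corresponding bounds in [1], without waiting, are $\tilde O(MH^3SA)$ and $\tilde O(MH^5SA)$. Our messages are longer by a factor $S$.

### 4.3 Lower Bounds and the Memory Threshold

In the lower bounds, $c,c_1>0$ are absolute constants, and we assume $A\ge2$, $H\ge2\log_2S$ and $K\ge(SAH)^8$. The hard MDPs have deterministic rewards and a fixed initial state.

**Theorem 4.4.** *Let $C\ge1$ be an integer and $S\ge c_1C\log K$. There is an algorithm $\mathsf{Alg}$ with the following property. If an algorithm satisfies*
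$$\mathbb E\,\mathrm{Regret}(K)\le C\,\mathbb E\,\mathrm{Regret}^{\mathsf{Alg}}(K)+K^{1/4}$$
*on every MDP, then on some MDP*
$$\mathbb EN_{\rm switch}\ge\frac{c\,SAH\log K}{C\log(2C)}.$$

The competing algorithm may be tailored to $\mathsf{Alg}$, use randomized policies and switch at data-dependent times. Thus the $O(H+\log\log K)$ bound of [10] for worst-case regret has no instance-wise analogue.

For the last result, a *$b$-bit base algorithm* has states in $\{0,1\}^b$, a fixed initial state and two maps. One sends a state to a policy. The other sends a state and an episode to the next state.

An *$m$-bit black-box reduction* has states in $\{0,1\}^m$ and may depend on $S,A,H,K$ only. Each state specifies a policy and an operation: either play one episode of that policy, or call one of the two maps on a specified input. The next state is any randomized function of the current state and the result. The reduction may therefore rewind $\mathsf{Alg}$, run several copies, or feed it invented data.

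**Theorem 4.5.**

*(a) For deterministic rewards, Hist-LowCost satisfies Theorem 4.1(a) with $2\kappa$ in place of $\kappa$, and $\mathbb EN_{\rm switch}\le2W_K$. Besides $\mathsf{Alg}$ and the reward table, it stores $O(\eta^{-1}S^2AH\log^2(2K))$ bits.*

*(b) Let $S\ge c_1$. Consider a black-box reduction with $m\le cS^2AH$ bits that makes at most $Q\le2^{S/10}/(SAH)$ calls. Suppose that, for every MDP and every base algorithm with at most $c_1(S+\log K)$ bits, its expected regret is at most $c\,SAH/\log^2(SAH)$ times that of the base algorithm. Then for some such pair,*
$$\mathbb EN_{\rm switch}\ge\frac{c\sqrt K}{S^2AH}.$$

Part (b) concerns black-box reductions only. It shows that a conversion which keeps memory linear in $S$, as [1] does, must use the structure of the algorithm being converted.

## 5 Conclusion

With random initial states, logarithmic switching costs an arbitrarily small fraction of the expected regret of any tabular RL algorithm. A general conversion needs about $SAH\log K$ switches and about as much memory as a transition model. The optimal dependence on $\eta$, the factor $1+\eta$ at optimal memory, and adversarial initial states remain open.

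---

**Organization of the appendix.** Appendix A discusses earlier work. Appendices B–D contain the lemmas. Appendix E proves the upper bounds, and Appendices F and G prove the lower bounds.

## A Related Work

**Simulation from Stored Samples.** The closest earlier reductions are the queue methods for delayed bandits [13] and cooperative bandits [15]. Both rely on being able to sample any arm directly. Mandel et al. [14] use one queue per state-action pair to replay an RL algorithm on a fixed data set, stopping when a queue runs out. The framework of [23] takes a low-adaptivity algorithm as its input.

**Low Switching Costs.** The analyses in [1, 3, 4, 6–10] concern specific algorithms. Updating with probability inversely proportional to a visit count is a tabular form of the sensitivity sampling in [16].

**Techniques.** Representing a Markov chain by stacks is classical [18]. The cancellation between starting and stopping a round is the mechanism of Kac's return-time formula [17]. Our hard MDPs use the tree of [19]. Theorem 4.4 uses pointer chasing [20], and Theorem 4.5(b) adapts the random-oracle chains of [21, 22].

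## B General Lemmas

Both lemmas are standard. We include their proofs for completeness.

**Lemma B.1.** *Let $U_j\ge0$ be adapted to $(\mathcal H_j)$, with $m_j=\mathbb E[U_j\mid\mathcal H_{j-1}]$. Suppose $\mathbb E[U_j^k\mid\mathcal H_{j-1}]\le k!\,\beta^{k-1}m_j$ for all $k\ge2$. For $\alpha\in(0,1]$ and $t>0$, with probability at least $1-2e^{-t}$, for all $J$,*
$$\Big|\sum_{j\le J}(U_j-m_j)\Big|\le\alpha\sum_{j\le J}m_j+\frac{2\beta t}{\alpha}.$$

*Proof.* For $\lambda=\pm\alpha/(2\beta)$, expanding the exponential gives
$$\mathbb E[e^{\lambda U_j}\mid\mathcal H_{j-1}]\le1+\lambda m_j+|\lambda|m_j\sum_{k\ge1}(\alpha/2)^k\le e^{\lambda m_j+|\lambda|\alpha m_j}.$$
So $\exp\sum_{j\le J}\big(\lambda(U_j-m_j)-|\lambda|\alpha m_j\big)$ is a nonnegative supermartingale. Apply Ville's maximal inequality for both signs. ∎

**Lemma B.2.** *Let $U$ be a nonnegative integer variable with $\mathbb P(U\ge i+1)\le(1-\theta)\mathbb P(U\ge i)$ for all $i\ge1$. Then $\mathbb EU^k\le k!\,\theta^{1-k}\,\mathbb EU$.*

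*Proof.* We have $U^k\le k!\,\#\{1\le i_1\le\dots\le i_k\le U\}$. Take expectations and sum over $i_k,\dots,i_2$ in turn, using $\sum_{i'\ge i}\mathbb P(U\ge i')\le\mathbb P(U\ge i)/\theta$. ∎

## C Key Lemmas

An *attempt* is a run of Algorithm 1 up to its first shortage. We compare it with an ideal process that has no shortages.

Let $\nu$ be the law of a family of infinite stacks with independent entries, those at site $x$ having law $P_x$. The *ideal process* starts from stacks drawn from $\nu$. We call these initial entries *phantoms*. Its dry run always reads a full episode $\xi$ and flags with probability $w_j(\xi)$. In all other respects it follows Algorithm 1.

If a dry run reaches a site with $p_j(x)=1$, the iteration is flagged and the remaining outcomes have no effect. Hence an attempt can be coupled to agree with the ideal process until its shortage. During that time no phantom is popped, and the real stacks are the parts above the phantoms.

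In the ideal process, let $F_j$ indicate a flag in iteration $j$, and let $G_j$ be the number of real episodes in that iteration. We use two filtrations:

- $\mathcal F_j$ is generated by the seed of $\mathsf{Alg}$ and $(\xi_i,F_i)_{i\le j}$. It does not record the round lengths.
- $\mathcal G_{j-1}$ is generated by everything up to and including the decision $F_j$. It contains $\mathcal F_{j-1}$.

Both $\pi_j$ and $w_j$ are $\mathcal F_{j-1}$-measurable, and $\bar w_j>0$.

**Lemma C.1.** *For every $j$, the stacks after iteration $j$ have law $\nu$ given $\mathcal F_j$. Given $\mathcal F_{j-1}$, the episode $\xi_j$ has law $P^{\pi_j}$, and $\mathbb P(F_j=1\mid\mathcal F_{j-1},\xi_j)=w_j(\xi_j)$.*

*Proof.* We use induction on $j$. Condition on $\mathcal F_{j-1}$, so that the stacks $Z$ have law $\nu$. Write $P=P^{\pi_j}$, $w=w_j$ and $\theta=w/(1+\eta)$. Let $\xi\oplus Z'$ denote the result of pushing $\xi$ onto $Z'$.

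The dry run reads each site at most once, choosing sites from the outcomes already read. Its episode $\xi$ therefore has law $P$. Given $\xi$, the unread entries are independent with their original laws. Thus
$$Z=\xi\oplus Z',\qquad(\xi,Z')\sim P\otimes\nu. \tag{2}$$

For a function $g\ge0$ on episodes and a measure $\lambda$ on stacks, define the measure
$$(\mathsf T_g\lambda)(B)=\iint g(\xi)\,\mathbb I[\xi\oplus Z'\in B]\,P(d\xi)\,\lambda(dZ').$$
By (2), $\nu=\mathsf T_1\nu=\mathsf T_\theta\nu+\mathsf T_{1-\theta}\nu$. The measure $\mathsf T_{1-\theta}^i\nu$ has mass $(1-\mathbb E_P\theta)^i$, which tends to zero. Iterating the identity gives
$$\nu=\sum_{i\ge0}\mathsf T_{1-\theta}^{\,i}\,\mathsf T_\theta\,\nu. \tag{3}$$

On $\{F_j=0\}$, the handed episode and the new stacks are $(\xi,Z')$. Their joint measure on this event is $(1-w)P\otimes\nu$.

On $\{F_j=1\}$, the stacks before the round have measure $\mathsf T_w\nu=(1+\eta)\mathsf T_\theta\nu$. Each pushed episode applies $\mathsf T_{1-\theta}$. The last episode is fresh and has measure $\theta P$. Summing over the number $i$ of pushes and using (3), the joint measure is
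$$\theta P\otimes(1+\eta)\sum_{i\ge0}\mathsf T_{1-\theta}^{\,i}\mathsf T_\theta\nu=wP\otimes\nu .$$
These two product formulas prove all the claims. ∎

In particular, $(\pi_j,\xi_j)_{j\ge1}$ has the law of a direct run of $\mathsf{Alg}$.

**Lemma C.2.** *We have $\mathbb E[G_j\mid\mathcal F_{j-1}]=1+\eta$. Moreover, $\sum_{j\le K}w_j(\xi_j)\le W_K$ always.*

*Proof.* Given $\mathcal G_{j-1}$ with $F_j=1$, the variable $G_j$ is geometric with parameter $\bar w_j/(1+\eta)$. Lemma C.1 gives $\mathbb P(F_j=1\mid\mathcal F_{j-1})=\bar w_j$. This proves the first claim.

For the second, bound the maximum in $w_j$ by a sum:
$$\sum_{j\le K}w_j(\xi_j)\le n\sum_{N=0}^{K-1}q_{\ell(N)}.$$
Two integers $N$ have $\ell(N)=0$, and $2^{\ell-1}$ integers have $\ell(N)=\ell\ge1$. So each $\ell\le\ell(K)$ contributes at most $4\iota/\epsilon^2=1600\iota/\eta^2$. ∎

## D Probability Events

Fix a site $x$ in the ideal process, and let $d_j=P^{\pi_j}(x\in\xi)$. Let $R_j$ count the real episodes of iteration $j$ that visit $x$. For $J\ge0$, write
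$$N=N_{J+1}(x),\qquad D=\sum_{j\le J}d_j,\qquad R=\sum_{j\le J}R_j,\qquad \Gamma=\sum_{j\le J}G_jd_j .$$

**Lemma D.1.** *With probability at least $1-\delta$, the following hold for all $x$ and $J$.*

*(a) If $q_{\ell(N)}<1$, then $R\ge(1+9\epsilon)N$.*

*(b) $\Gamma\le(1+2\eta)D+560\,\iota_{\ell(N)}/\eta$.*

*Proof.* Put $Y_j=F_jd_j/\bar w_j$ and $Y=\sum_{j\le J}Y_j$. We apply Lemma B.1 to four sequences.

By Lemma C.1, both $\mathbb I[x\in\xi_j]$ and $Y_j$ have mean $d_j$ given $\mathcal F_{j-1}$. Both are at most $1/p_j(x)$, because $\bar w_j\ge p_j(x)d_j$.

By Wald's identity, both $R_j$ and $G_jd_j$ have mean $(1+\eta)Y_j$ given $\mathcal G_{j-1}$. A real episode visiting $x$ ends the round with probability at least $p_j(x)/2$. Also, the parameter of the geometric variable $G_j$ is at least $p_j(x)d_j/2$. By Lemma B.2, both sequences satisfy the moment condition with $\beta=2/p_j(x)$.

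For each $\ell\ge0$, multiply the four sequences by the predictable indicator $\mathbb I[N_j(x)\le2^\ell]$. When it equals one, $p_j(x)\ge q_\ell$. Apply Lemma B.1 with $\beta=2/q_\ell$, $\alpha=\epsilon$ and $t=\iota_\ell$. Allowing for a fifth sequence used in Appendix E.3, the total failure probability is at most
$$\sum_{x,\ell}10e^{-\iota_\ell}=\frac{\pi^2}{12}\,\delta<\delta .$$

On the good event, take $\ell=\ell(N)$. All indicators with $j\le J$ then equal one. With $E=4\iota_\ell/(\epsilon q_\ell)$, we obtain
$$\begin{aligned}|N-D|,\ |Y-D|&\le\epsilon D+E,\\ |R-(1+\eta)Y|,\ |\Gamma-(1+\eta)Y|&\le\epsilon(1+\eta)Y+E.\end{aligned} \tag{4}$$

(a) If $q_\ell<1$, then $E=\epsilon2^{\ell-1}<\epsilon N$. Hence $D\ge(1-2\epsilon)N$, and then $Y\ge(1-4\epsilon)N$. It follows that
$$R\ge(1+\eta)(1-5\epsilon)N-\epsilon N\ge(1+\eta-11\epsilon)N=(1+9\epsilon)N .$$

(b) Let $E_0=4\iota_\ell/\epsilon$. In all cases $E\le\epsilon N+E_0$. By (4), $N\le2D+2E_0$, so $E\le2\epsilon D+2E_0$ and $Y\le(1+3\epsilon)D+2E_0$. Therefore
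$$\Gamma\le(1+\epsilon)(1+\eta)Y+E\le(1+\eta+12\epsilon)D+7E_0 .$$
Substituting $\epsilon=\eta/20$ proves (b). ∎

## E Proof of the Upper Bounds

### E.1 Proof of Theorem 4.1

**Shortages are rare.** Before the first shortage, every real outcome has either been handed to $\mathsf{Alg}$ or is still stored. After iteration $J$, the real stack at $x$ therefore has height $R-N$. A shortage there in iteration $J+1$ requires $R=N$ and $q_{\ell(N)}<1$, the latter forcing $N>0$. Lemma D.1(a) excludes this.

So an attempt ends in a shortage with probability at most $\delta$. Attempts use fresh randomness, and their expected number is at most $1/(1-\delta)$.

**The simulation never runs ahead.** Each completed iteration uses the root outcome of a different real episode. Thus the first $K$ real episodes of an attempt belong to iterations $j\le K$.

(a) The cost of these episodes is at most $\sum_{j\le K}G_jf(\pi_j)$ in the ideal process. By Lemmas C.1 and C.2, this has expectation $(1+\eta)\,\mathbb E\,\mathrm{Cost}_f^{\mathsf{Alg}}(K)$. Summing over attempts gives (a).

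(b) The rounds begun in these episodes number at most $\sum_{j\le K}F_j$. Its expectation is $\mathbb E\sum_{j\le K}w_j(\xi_j)\le W_K$. Sum over attempts and use $\delta\le1/2$.

(c) The ideal process of the first attempt provides the coupling. Since $\{\tau\ge j\}\in\mathcal F_{j-1}$, Lemma C.2 gives $\mathbb E\sum_{j\le\tau}G_j=(1+\eta)\mathbb E\tau$. Sum over attempts.

(d) On the event of Lemma D.1 there is no restart. Multiply Lemma D.1(b), with $J=K$, by $\Delta(x)$ and sum over $x$. By (1), this gives the regret bound.

Next apply Lemma B.1 to $F_j$, conditioning on $\mathcal F_{j-1}$ and $\xi_j$, with $\alpha=\beta=1$. With probability at least $1-\delta$,
$$\sum_{j\le K}F_j\le2W_K+2\log(2/\delta)\le3W_K .\qquad∎$$

### E.2 Proof of Theorem 4.3

Timing is independent of contents, so the retained episodes form a run of Stack-LowCost. Each round discards at most $M-1$ episodes, each with regret at most $H$. Theorem 4.1(a) and (b) give the bounds on regret and rounds.

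For a deterministic Markov policy, the server sends the policy and the $SH+1$ values of $p_j$ that it can encounter. The stopping agent returns the last episode. Every agent returns the rewards, initial-state counts and transition counts of the episodes to be pushed. This is $O(S^2H)$ scalars per agent.

The probability of an ordered list $(\zeta_i)$ of pushed episodes is proportional to
$$\prod_iP^{\pi_j}(\zeta_i)\cdot\prod_i\Big(1-\frac{w_j(\zeta_i)}{1+\eta}\Big).$$
The first product depends only on the counts. The conditional law of the list given the counts therefore does not depend on the unknown transitions. The server draws a list from this law and pushes it, which leaves the law of the process unchanged. We make no running-time claim for this resampling. ∎

### E.3 Proof of Theorem 4.5(a)

Realize the outcomes of second rounds at $x$ as successive entries of a sequence $Z(x)$, where $Z\sim\nu$. Permute each chunk uniformly and independently to obtain $\tilde Z$. The chunk boundaries are deterministic, so $\tilde Z\sim\nu$.

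In the ideal process, dry runs consume $\tilde Z$ in order, stopping at a site with $p_j(x)=1$. First rounds use independent randomness. An attempt agrees with this process until its shortage.

Enlarge $\mathcal F_j$ to record the dry runs. The dry runs, flags and handed episodes depend only on the consumed part of $\tilde Z$ and on independent randomness. So the unconsumed part has law $\nu$ given $\mathcal F_j$. An iteration is therefore flagged with probability $\bar w_j$, and its first round ends with an episode of law $w_jP^{\pi_j}/\bar w_j$. Hence $(\xi_j,F_j)$ has the law stated in Lemma C.1.

Let $R_j$ now count visits to $x$ in the second round, and set it to zero from the first shortage on. Until then, the attempt has examined only entries of $Z$ that have arrived. Each second round is thus fresh given the past of the attempt. With this filtration in place of $(\mathcal G_j)$, the bounds on $N$, $Y$ and $R$ in (4) hold up to the first shortage.

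As the fifth sequence, take the indicator that dry run $j$ reads an outcome at $x$. Its mean given $\mathcal F_{j-1}$ is at most $d_j$. So the number $U$ of consumed outcomes satisfies $U\le(1+\epsilon)D+E$.

Suppose $q_{\ell(N)}<1$. Then $E<\epsilon N$ and $D\le\frac{1+\epsilon}{1-\epsilon}N$, so $U\le(1+5\epsilon)N$. As before, $R\ge(1+9\epsilon)N$. The chunk containing entry $U+1$ ends at an index at most $\max\{U+1,(1+\epsilon)U\}\le R$. It has therefore arrived, and there is no shortage.

The arguments for (a) and (b) in Appendix E.1 now apply. Each flag causes two rounds and at most one switch. In $K$ episodes, a site has $O(\eta^{-1}\log(2K))$ chunks, each with $S$ counters of $O(\log(2K))$ bits. ∎

## F Proof of the Switching Lower Bound (Theorem 4.4)

### F.1 Auxiliary Lemmas

**The MDPs.** An episode starts in a waiting state. Action 1 stays there, and every other action enters a complete binary tree. The number of leaves is a power of two in $(S/16,S/8]$. Inside the tree, action 1 moves left and the others move right.

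An *arm* is a triple $(s,a,h)$ in which $s$ is a leaf reachable at step $h\le H-1$. There are at least $SAH/32$ arms. An arm leads to a good state, a sink, or one of $\lfloor S/2\rfloor$ message states. All of these then lead to the sink. The reward is 1 in the good state and 0 elsewhere.

Two *safe* arms, named $+1$ and $-1$, lead to the good state with probabilities $\frac12+\sigma\gamma$ and $\frac12-\sigma\gamma$, and otherwise to the sink. Here $\sigma\in\{0,\pm1\}$ and $\gamma=1/(40\sqrt K)$.

All other arms are *probes*, and they never reach the good state. At least $n_0=\lfloor SAH/64\rfloor$ probes are available. Unused probes lead to the sink, and an episode that reaches no arm counts as an unused probe. Every policy induces a distribution on arms that does not depend on the instance.

For a random instance, let $\mathbb P^\circ$ denote the law of the run when $\gamma$ is replaced by $0$.

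**Lemma F.1.** *Suppose $\sigma$ is uniform on $\{\pm1\}$ and the expected regret is at most $r\le\sqrt K/1600$. Let $\mathcal D$ be an event such that, for every event $\mathcal B$ determined by the arms pulled, $\mathbb P^\circ(\mathcal B\setminus\mathcal D\mid\sigma)$ does not depend on $\sigma$. Then*
$$\mathbb P^\circ(\mathcal D\text{ occurs and at most }40r\text{ probes are pulled})\ge0.4 .$$

*Proof.* By Markov's inequality, the gaps of the pulled arms sum to at most $20r$ with probability at least $0.95$. In that case there are at most $40r$ probes, and at most $20r/(2\gamma)\le K/4$ pulls of arm $-\sigma$. So arm $\sigma$ is pulled more than $K/2$ times.

The KL divergence from the true law to $\mathbb P^\circ$ is at most $4\gamma^2K$. By Pinsker's inequality, their total variation distance is below $0.05$. Finally, the hypothesis implies that under $\mathbb P^\circ$, the probability that $\mathcal D$ fails and arm $\sigma$ has the majority is at most $1/2$. This leaves $0.95-0.05-0.5=0.4$. ∎

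Given permutations $\phi_1,\dots,\phi_L$ of $[b]$, their *chain* consists of the cells $(t,v_t)$ for $t\in[L]$, where $v_1=1$ and $v_{t+1}=\phi_t(v_t)$.

**Lemma F.2.** *Let the permutations be independent and uniform, and let a query to cell $(t,v)$ return $\phi_t(v)$. A procedure that makes at most $L/2$ batches of $u$ queries finds all chain cells among its queries with probability at most $4u/b$.*

*Proof.* After each batch, disclose all of $\phi_t$ if at least $b/2$ of its cells have been queried. This happens for at most $uL/b$ layers $t$.

Before a batch, let $t$ be the first layer whose chain cell is undisclosed. Given the history and all other permutations, $v_{t+1}$ is uniform on more than $b/2$ values. Any given cell in a later layer is therefore on the chain with probability at most $2/b$. The expected number of such lucky queries over all batches is at most $uL/b$.

Apart from full layers and lucky queries, each batch discloses at most one new chain cell. Success thus needs at least $L/2$ chain cells from sources whose expected total is at most $2uL/b$. Apply Markov's inequality. ∎

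### F.2 Proof of Theorem 4.4

**Construction.** Set
$$B=120C,\qquad u=80B,\qquad b=40u,\qquad L=\lfloor n_0/b\rfloor,\qquad I=\Big\lfloor\frac{\log K}{8\log u}\Big\rfloor,$$
$$\rho_i=u^{-i}K^{-1/4},\qquad T_i=BL/\rho_i\qquad(0\le i\le I).$$
For $c_1$ large enough, $L\ge8$, $I\ge1$ and $3bI\le S/2$.

Arrange $Lb$ probes as cells $(t,v)\in[L]\times[b]$. For each level $i\in[I]$, draw independent uniform permutations $\phi_{i,t}$ and labels $y_i(t,v)\in\mathbb Z_3$. For each $i$, probe $(t,v)$ leads with probability $\rho_i$ to the message state $(i,\phi_{i,t}(v),y_i(t,v))$. With the remaining probability it leads to the sink.

Let $z_i\in\{0,\pm1\}$ be the sum modulo 3 of the labels on chain $i$. The prior $\Pi_{i,z}$ conditions on $z_i=z$ and on all other sums being zero, and it sets $\sigma=z$. The prior $\Pi_0=\Pi_{i,0}$ does not depend on $i$.

The algorithm $\mathsf{Alg}$ follows chains $1,2,\dots$ in turn. It pulls each chain cell until it receives the message of the current level. At the first nonzero $z_i$, it commits to safe arm $z_i$; if there is none, it commits to $+1$. Under $\Pi_{i,\pm1}$, its expected regret is at most $\sum_{i'\le i}L/\rho_{i'}\le2L/\rho_i$.

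The competing algorithm therefore has expected regret at most $r_i=3CL/\rho_i=T_i/40$ under these priors. Since $3CL\le SAH/1600$ and $SAH\le K^{1/8}$, we have $r_i\le3CLK^{3/8}\le\sqrt K/1600$.

**Every chain must be completed.** Chain $i$ is *completed* when each of its cells has emitted a level-$i$ message. Given their sum, any $L-1$ labels on the chain are independent and uniform. So when $\gamma=0$, the run up to completion, excluding the contents of the completing message, has the same law under all three priors $\Pi_{i,z}$.

Apply Lemma F.1 to the equal mixture of $\Pi_{i,1}$ and $\Pi_{i,-1}$, with $\mathcal D$ the event of completion. The equality of laws then gives, under $\Pi_0$,
$$\mathbb P(\text{chain } i\text{ is completed within the first }T_i\text{ probes})\ge0.4. \tag{5}$$

**Completion needs many switches.** Assign a switch to *window $i$* if the number of probes before it lies in $(T_{i-1},T_i]$. Let $\mathcal E_i$ be the event that chain $i$ is completed within $T_i$ probes, with at most $L/8$ window-$i$ switches before completion.

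With $\gamma=0$, the probability of $\mathcal E_i$ does not depend on $z_i$. We may therefore bound it with $z_i$ uniform, in which case the level-$i$ labels are independent of the permutations.

By Markov's inequality, with probability at least $0.8$ both of the following hold:

- The first $T_{i-1}$ probes emit at most $L/8$ level-$i$ messages. Their mean number is at most $L/80$.
- The first $T_i$ probes emit at most $10BL$ such messages. Their mean number is at most $BL$.

Group the level-$i$ messages consecutively. Open a new group whenever the current one has $u$ messages, or the policy has switched since the previous message. On $\mathcal E_i$ and the two events above, the number of groups up to completion is at most
$$L/8+1+L/8+10BL/u\le L/2 .$$

Under a fixed policy, the cells that emit successive level-$i$ messages are i.i.d., with a law that does not depend on the instance. When a group opens, we can draw $u$ such cells in advance and query them in one batch. All other observations can be simulated without the level-$i$ permutations. Lemma F.2 now gives
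$$\mathbb P(\mathcal E_i)\le0.2+4u/b=0.3 .$$

Together with (5), this shows that under $\Pi_0$, window $i$ contains more than $L/8$ switches with probability at least $0.1$. The windows are disjoint, so
$$\mathbb EN_{\rm switch}\ge\frac{IL}{80}=\Omega\Big(\frac{SAH\log K}{C\log(2C)}\Big).$$
Some MDP in the support of $\Pi_0$ attains this bound. ∎

## G Proof of the Memory Lower Bound (Theorem 4.5(b))

**Construction.** Use the MDPs of Appendix F.1. Put
$$d=\lfloor S/4\rfloor,\qquad k=\lceil n_0/40\rceil,\qquad J=\Big\lfloor\frac{dk}{8\log_2(2S^2AH)}\Big\rfloor,\qquad L=\Big\lfloor\frac{\sqrt K}{10J}\Big\rfloor .$$
For suitable $c$ and $c_1$, we have $m\le dk/16$, $n_0Q\le2^{d/2}$, $J\ge1$ and $L\ge4$.

Give each probe $a\in[n_0]$ an independent uniform row $X_a\in\{0,1\}^d$. Pulling $a$ leads to the message state $(i,X_a(i))$, with $i$ uniform in $[d]$.

Let $\Phi:[L+1]\times\{0,1\}^d\times\{0,1\}^d\to\{0,1\}^d\times[n_0]$ be a uniformly random function. Starting from $z_0=0$ and $a_0=1$, define
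$$e_t=(t,z_{t-1},X_{a_{t-1}}),\qquad(z_t,a_t)=\Phi(e_t)\qquad(t\in[L+1]).$$
Let $\sigma\in\{\pm1\}$ be given by the first bit of $z_{L+1}$.

For $t=1,\dots,L+1$, the base algorithm $\mathsf{Alg}_\Phi$ pulls $a_{t-1}$ until it has seen the whole row, and then evaluates $\Phi(e_t)$. Finally it commits to arm $\sigma$. It uses $O(S+\log K)$ bits, and each call to its maps needs at most one evaluation of $\Phi$.

By the coupon collector bound, its expected regret is at most $(L+1)d(1+\log d)\le LS\log S$. For small $c$, the reduction therefore has expected regret at most $r=LJ/160\le\sqrt K/1600$.

From now on set $\gamma=0$. The run is then independent of $\sigma$ until $\Phi(e_{L+1})$ is evaluated. By Lemma F.1, with probability at least $0.4$, the reduction causes this evaluation and pulls at most $LJ/4$ probes.

**The chain is followed in order.** Equivalently, draw $X$, all pairs $(z_t,a_t)$ and a function $\Phi_0$ independently and uniformly. Obtain $\Phi$ by overwriting $\Phi_0$ at the points $e_t$.

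Consider a modified run with a counter $g$, initially zero. An evaluation at $e_t$ with $t\le g+1$ returns $(z_t,a_t)$ and sets $g\leftarrow\max\{g,t\}$. Every other evaluation uses $\Phi_0$. The run is stopped if it attempts more than $Q$ calls.

The two runs differ only if some call guesses a value $z_{t-1}$ with $t-1>g$. In the modified run, that value is independent of the past. So they differ with probability at most $Q2^{-d}\le0.1$. Hence, in the modified run,
$$\mathbb P(g\text{ reaches }L+1\text{ and at most }LJ/4\text{ probes are pulled})\ge0.3. \tag{6}$$

**Most stages need a switch.** For $t\in[L]$, stage $t$ is the period during which $g=t$. Its *reference policy* is the policy of the last episode before it, or that of the reduction's initial state if there is none. Call the stage *cheap* if it is completed using only its reference policy and at most $J$ probes. We claim that
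$$\mathbb P(\text{stage }t\text{ is cheap})\le1/20. \tag{7}$$

Just before the call that starts stage $t$ is answered, form an *advice string* with three parts:

1. the current state of the reduction;
2. the state that specified the reference policy;
3. the arms and outcomes of the next $J$ probes under that policy, drawn in advance.

There are at most $2^{2m}(2S^2AH)^J\le2^{dk/4}$ possible strings.

Let $\omega$ consist of $\Phi_0$, all $z_i$, all $a_i$ with $i\ne t$, and fresh coins for continuing the run. Then $\omega$ is independent of $X$. Also, $a_t$ is uniform and independent of $X$, $\omega$, the advice and the event that stage $t$ starts, taken together.

Fix $\omega$ and an arbitrary advice string. For each $a\in[n_0]$, continue the run with $a_t=a$. Stop when the stage ends, when it would cease to be cheap, or after $Q$ calls. The episodes can be generated from the advice and $\omega$, because the safe arms are tied.

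These $n_0$ continuations access $X$ only through at most $n_0Q$ tests of the form "is $X_{a'}=y$?". A cheap completion with $a_t=a$ includes a successful test on row $a$.

Suppose tests succeed on $k$ distinct rows. Specify the positions of the first $k$ tests that succeed on a new row. These positions determine every answer up to the last of them, and hence determine $k$ rows and their values. For uniform $X$, success on $k$ rows therefore has probability at most
$$(n_0Q)^k\,2^{-dk}\le2^{-dk/2}.$$

Take a union bound over advice strings. Except with probability $2^{-dk/4}\le1/40$, fewer than $k$ values of $a_t$ make the stage cheap. Since $(k-1)/n_0\le1/40$, this proves (7).

**Conclusion.** By (7) and Markov's inequality, at least $L/4$ stages are cheap with probability at most $0.2$. On the event in (6), at most $L/4$ stages contain more than $J$ probes.

So with probability at least $0.1$, at least $L/2$ stages play a policy other than their reference policy. Each contains a switch, except possibly the stage containing the first episode. Therefore
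$$\mathbb EN_{\rm switch}\ge\frac{L/2-1}{10}$$
in the modified run. The same bound holds in the original run, because the bound $0.3$ in (6) was obtained on the event that the two runs agree. The right side is $\Omega\big(\sqrt K/(S^2AH)\big)$, and some choice of $(\Phi,X)$ attains it. ∎
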